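\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\elin}{\varepsilon_{\rm lin}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\allowdisplaybreaks

\begin{document}

\title{A De~Giorgi--Nash Approach to the Near-Optimality of Linear Feedback for Parabolic PDEs with Uncertain Reaction Terms}
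\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies robust input-to-state stabilization of $u_t=\dv(A(x)\nabla u)+(a(x)+c(x,t))u$ on bounded domains of any dimension. The coefficient $c$ is measurable, bounded by $\eps\le1$, not known in advance, and supported in an open set $O$ free of actuators. For symmetric elliptic $A$ that is continuous in $O$, we prove a converse small-gain theorem. Suppose that some causal controller, which may be nonlinear and may measure $c$, makes the state and the control decay at an exponential rate uniformly in $c$. Then a static linear state feedback gives input-to-state stability, at any smaller rate, for all coefficients supported in a given $O'\Subset O$ and bounded by $C_\delta^{-1}\eps^{1+\delta}\exp(-\delta\|a\|_\infty^{1/2})$. Here $\delta>0$ is arbitrary, and $C_\delta$ does not depend on $\eps$, $a$, or the actuators. The proof rests on a Harnack inequality for the envelope of the closed-loop solutions, which holds for measurable $A$. As an application, let $A=I$, let $a$ be constant, and let the control act on the whole boundary of a smooth, centrally symmetric convex domain of inradius $r$. The largest tolerable $\eps$ is then $\exp\big(-(\frac12-\frac{\ln2}{\pi}+o(1))\,r\sqrt a\big)$ as $a\to\infty$, for linear feedback and for arbitrary causal controllers alike.
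\end{abstract}

\section{Introduction}\label{Sec: Introduction}
Input-to-state stability (ISS), introduced for finite-dimensional systems in \cite{Sontag}, has become a standard way of describing the robustness of partial differential equations (PDEs) \cite{MP}. One of its main uses is in feedback design. A controller is built for a linear model, the neglected reaction terms are treated as an in-domain disturbance, and stability follows if their size times the ISS gain is less than one.

Several estimates of this kind are available for parabolic PDEs. Zheng and Zhu \cite{ZZ} brought De~Giorgi iteration into ISS analysis and obtained gains with respect to (w.r.t.) boundary and in-domain disturbances for an unstable 1-$D$ equation under backstepping control; see also \cite{ZZD}. They point to multidimensional domains and to semi-linear equations as the next steps. Boundary feedbacks for semi-linear equations are designed in \cite{KK,LP} under a restriction on the growth coefficient of the nonlinearity, and it is shown in \cite{KK} that boundary feedback cannot assign the gain arbitrarily. Large reaction terms are handled in \cite{Rodrigues} by taking sufficiently many distributed actuators. On the other hand, the heat equation with any bounded reaction coefficient is null controllable from any open set if the coefficient is known in advance \cite{FI}. That causality matters is shown by the recent counterexample \cite{HL} to null controllability of stochastic heat equations with one control. It is therefore natural to ask how much of the restriction in small-gain designs is due to the method, and whether a nonlinear, adaptive, or gain-scheduled controller could tolerate far more.

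In finite dimensions, scaled small-gain conditions are necessary for robustness against uncertainties with memory \cite{KP,Shamma}, and nonlinear controllers bring no advantage against uncertainties described by integral quadratic constraints \cite{SP}. For memoryless time-varying coefficients, measuring the coefficient does not help \cite{Blanchini}, but nonlinear feedback can be strictly better than linear feedback \cite{BM}. A limit valid for all feedback laws was found in \cite{XG} for scalar discrete-time systems. These results do not cover an uncertain coefficient $c(x,t)$ in a PDE, which is memoryless and consists of infinitely many parameters.

The present work shows that, for such coefficients, linear feedback and the small-gain argument are nearly optimal, provided that the gain is measured with a suitable spatial weight. There are three results.
\begin{enumerate}
\item For measurable diffusion coefficients, if the reaction coefficient equals a large constant $a$ on a ball free of actuators, then no causal controller tolerates an uncertainty larger than $e^{-\sqrt a/C}$ (Theorem~\ref{T: barrier}).
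\item For continuous diffusion coefficients, whatever uncertainty $\eps$ is tolerated by some causal controller, with exponentially decaying state and control, is also tolerated by a static linear feedback, up to three arbitrarily small losses. These are a factor of order $\eps^{\delta}\exp(-\delta\|a\|_\infty^{1/2})$, a reduction of the decay rate, and a shrinking of the uncertain region (Theorem~\ref{T: converse}). This is the main result. It holds in every dimension, with constants independent of the actuators.
\item For the Laplacian with constant $a$ and control on the whole boundary of a smooth, centrally symmetric convex domain, the exponential order of the best margin is found exactly (Theorem~\ref{T: sharp}).
\end{enumerate}

The method splits a closed-loop solution into two branches. At a chosen instant, one branch receives a short perturbation of the coefficient and the other does not. By causality they have the same past. Their difference is thus a controlled solution of the nominal \emph{linear} equation, however nonlinear the controller is, and it is bounded by twice the envelope $w(x)$ of all closed-loop solutions. The De~Giorgi--Nash estimates turn this observation into a Harnack inequality for $w$, and a regularization of $1/w$ is the weight we need.

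Section~\ref{Sec: Preliminaries} collects the regularity estimates. Section~\ref{Sec: Main} formulates the problem and states the results. The three theorems are proved in Sections~\ref{Sec: Harnack}, \ref{Sec: ISS}, and~\ref{Sec: Margin}, respectively, and Section~\ref{Sec: Conclusion} contains concluding remarks.

\section{Preliminaries}\label{Sec: Preliminaries}
\subsection{De~Giorgi--Nash estimates}
Throughout the paper, $A(x)$ is a real symmetric measurable $n\times n$ matrix with $\mu I\le A\le\mu^{-1}I$, where $\mu>0$. We recall three facts on weak solutions of
\begin{equation}\label{local}
u_t=\dv(A\nabla u)+q(x,t)u .
\end{equation}
The constants in them depend only on $n$ and $\mu$.

(P1) (See \cite{DeGiorgi,Nash} and \cite[Chap.~III]{LSU}.) Let $u$ solve \eqref{local} in $B_r(y)\times\R$, with $r^2|q|\le1$ and $\sup_t\|u(t)\|_{L^2(B_r(y))}\le r^{n/2}$. Then, in $B_{r/2}(y)\times\R$ and for some $\alpha_0>0$,
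\[
|u|\le C,\qquad |u(x,t)-u(x',t')|\le Cr^{-\alpha_0}\big(|x-x'|+|t-t'|^{1/2}\big)^{\alpha_0}.
\]

(P2) (See \cite{Aronson}.) For $q=0$, the fundamental solution in $\R^n$ satisfies
\[
C^{-1}t^{-n/2}e^{-C|x-y|^2/t}\le Z(t,x,y)\le Ct^{-n/2}e^{-|x-y|^2/(Ct)}.
\]

(P3) (Caccioppoli and Sobolev inequalities \cite[Chaps.~II, III]{LSU}, with time reversed.) Let $Q=B_r(x)\times(\tau,\tau+r^2)$ and $Q^*=B_{2r}(x)\times(\tau,\tau+4r^2)$. If $-G_t=\dv(A\nabla G)+qG+E$ in $Q^*$ and $r^2|q|\le1$, then
\begin{equation}\label{energy}
r\|G(\tau)\|_{L^2(B_r(x))}+r\|G\|_{L^{2+4/n}(Q)}\le CX,\qquad X:=\|G\|_{L^2(Q^*)}+r^2\|E\|_{L^2(Q^*)}.
\end{equation}

If moreover $\Sigma\subset Q$ and $|Q\setminus\Sigma|\le\vartheta r^{n+2}$, then H\"older's inequality on $Q\setminus\Sigma$ and interpolation between $L^1$ and $L^{2+4/n}$ on $\Sigma$ give
\begin{equation}\label{goodset}
\|G\|_{L^2(Q)}\le C\vartheta^{\frac1{n+2}}X+C_\vartheta\, r^{-\frac{n+2}2}\|G\|_{L^1(\Sigma)}.
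\end{equation}

\subsection{Preliminary inequalities}
Let $A$ be continuous in a neighborhood of a compact set $F$. For small $\varrho>0$, a \emph{$\varrho$-solution} is a bounded weak solution of \eqref{local} in $B_R(x)\times\R$, where $x\in F$, $R\le\varrho$, and $R^2|q|\le\varrho$. We write $m(s)=\sup_{B_s(x)\times\R}|u|$. The next two lemmas are proved by the usual scaling and Liouville argument (see, e.g., \cite{Simon}).

\begin{lemma}\label{L: three}
For every non-integer $p>0$ there are $M\ge1$ and $\varrho>0$ such that every $\varrho$-solution satisfies
\[
s^{-p}m(s)\le M\max\{r^{-p}m(r),R^{-p}m(R)\},\qquad 0<r\le s\le R.
\]
\end{lemma}

\begin{lemma}\label{L: nodal}
Given $p,M,\vartheta>0$, there are $\beta,\varrho>0$ with the following property. Let $u$ be a $\varrho$-solution and $r\le\varrho R$. Suppose that $m(s)\le M(s/r)^p$ for $r\le s\le R$ and that $\sup_{B_r(x)}|u(\cdot,t_0)|\ge\frac12$. Then
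\[
|\{y\in B_r(x):|u(y,t_0)|<2\beta\}|\le\vartheta r^n,\qquad
|u(y,t)-u(y,t_0)|\le\beta\ \text{ in }B_r(x)\times[t_0,t_0+r^2].
\]
\end{lemma}

\begin{IEEEproof}[Proof of Lemmas~\ref{L: three} and~\ref{L: nodal}]
Let $u_j$ be $\varrho_j$-solutions with $\varrho_j\to0$. Suppose that $R_j/s_j\to\infty$ and that the functions $v_j(y,t)=k_ju_j(x_j+s_jy,t_j+s_j^2t)$ satisfy $|v_j|\le C(1+|y|)^p$. By (P1) and Caccioppoli's inequality, a subsequence converges locally uniformly to a solution $v$ of a constant-coefficient heat equation in $\R^{n+1}$ with the same bound. Interior derivative estimates show that $v$ is a polynomial. Being bounded in $t$, it is a polynomial in $y$ alone, of degree at most $p$.

Suppose that Lemma~\ref{L: three} fails for $M=j$ and $\varrho=1/j$, and put $g_j(s)=s^{-p}m_j(s)$. Choose $s_j\in[r_j,R_j]$ with $g_j(s_j)\ge\frac12\sup_{[r_j,R_j]}g_j$. Then $g_j(r_j)/g_j(s_j)$ and $g_j(R_j)/g_j(s_j)$ tend to zero. As $m_j$ is nondecreasing, $R_j/s_j\to\infty$. Take $k_j=1/m_j(s_j)$ and choose $t_j$ so that $\sup_{B_1}|v_j(\cdot,0)|\ge\frac12$. The limit $v$ is a nonzero polynomial of degree less than $p$. If $r_j/s_j\to0$ along a subsequence, then $|v(y)|\le2|y|^p$ for all $y$. Otherwise $v$ vanishes on a ball. Both are impossible.

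For Lemma~\ref{L: nodal}, take $s_j=r_j$ and $k_j=1$. If the first conclusion failed with $\beta=\varrho=1/j$ for all $j$, a nonzero polynomial would vanish on a set of positive measure. This fixes $\beta$. The second conclusion holds after decreasing $\varrho$, because every limit is independent of $t$.
\end{IEEEproof}

\section{Problem Formulation and Main Results}\label{Sec: Main}
\subsection{Problem formulation and well-posedness}
Let $\Omega\subset\R^n$, $n\ge1$, be a bounded open set, let $a\in L^\infty(\Omega)$, and write $\|\cdot\|$ for the norm of $L^2(\Omega)$. Let $\cA$ be the self-adjoint realization of $\dv(A\nabla\cdot)+a$ with zero Dirichlet condition. We consider
\begin{equation}\label{system}
u_t=\cA u+c(x,t)u+f+\cB(U+d),\qquad u(0)=u_0\in L^2(\Omega).
\end{equation}
The control $U$ and the actuator disturbance $d$ take values in a separable Hilbert space $\cU$, and $f$ is the in-domain disturbance. For an open set $O\subset\Omega$, let $\cC(\eps,O)$ be the set of real measurable functions $c$ with $|c(x,t)|\le\eps1_O(x)$. We make two assumptions on the input operator $\cB\in\mathcal L(\cU,D(\cA)')$.

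(H1) The operator $(\|a\|_\infty+1-\cA)^{-\alpha}\cB$ maps $\cU$ boundedly into $L^2(\Omega)$ for some $\alpha\in[0,1)$.

(H2) The set $O$ is free of actuators. That is, for $f=d=0$ and locally bounded $U$, mild solutions of \eqref{system} belong to $L^2(0,T;H^1_{\rm loc}(O))$ for all $T$ and solve \eqref{local} in $O\times(0,\infty)$ with $q=a+c$.

These assumptions hold for distributed actuators supported outside $O$. For $A=I$ and smooth $\Omega$, they also hold for Dirichlet control on any part of $\partial\Omega$, with $O=\Omega$ \cite[Sec.~3.1]{LT}. The number of inputs may be finite or infinite.

By (H1), $\|e^{t\cA}\cB\|\le Ct^{-\alpha}$ for $t\le1$. Hence \eqref{system} is a Volterra equation with a weakly singular kernel. For locally bounded $U$, $d$, $f$ it has a unique mild solution in $C([0,\infty);L^2(\Omega))$. The same is true under a \emph{static linear feedback} $U=Ku$ with $K\in\mathcal L(L^2(\Omega),\cU)$. In that case, uniformly in $c\in\cC(\eps,O)$,
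\begin{equation}\label{short}
\|u(t)\|\le C\big(\|u(s)\|+\|d\|_{L^\infty(s,t;\cU)}+\|f\|_{L^\infty(s,t;L^2)}\big),\qquad0\le t-s\le1.
\end{equation}

\subsection{Main results}
\begin{definition}
Let $f=d=0$. A \emph{causal controller} for $\cC(\eps,O)$ assigns to each $u_0$ and each $c\in\cC(\eps,O)$ a locally bounded control $U$ such that, for every $T$, the restriction of $U$ to $(0,T)$ depends only on $u_0$ and on the restriction of $c$ to $t<T$. It \emph{holds the rate} $\lambda\ge0$ if
\[
\sup_{c\in\cC(\eps,O)}\ \sup_{t\ge0}\ e^{\lambda t}\|u(t)\|<\infty\qquad\text{for every }u_0.
\]
It does so \emph{with bounded effort} if the same is true with $\|U(t)\|_\cU$ in place of $\|u(t)\|$.
\end{definition}

Every well-posed feedback law, whether static or dynamic, linear or not, defines a causal controller. The controller may also use the past values of $c$, and no continuity is required. Holding the rate $0$ means only that the state stays bounded.

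\begin{definition}
A feedback $U=Ku$ makes \eqref{system} \emph{exponentially input-to-state stable (EISS) with rate $\lambda>0$ on $\cC(\eps,O)$} if there is $C$ such that, for all $c\in\cC(\eps,O)$ and all $u_0$, $d$, $f$,
\begin{equation}\label{EISS}
\|u(t)\|\le C\big(e^{-\lambda t}\|u_0\|+\|d\|_{L^\infty(0,t;\cU)}+\|f\|_{L^\infty(0,t;L^2)}\big),\qquad\forall t\ge0.
\end{equation}
\end{definition}

\begin{theorem}\label{T: barrier}
Assume (H1) and (H2). Let $O$ be a ball of radius $R\le1$ on which $a$ is constant. There is $C=C(n,\mu,R)$ such that, if $a\ge C$ and some causal controller for $\cC(\eps,O)$ holds the rate $0$, then $\eps\le e^{-\sqrt a/C}$.
\end{theorem}

\begin{theorem}\label{T: converse}
Assume (H1) and (H2), and let $A$ be continuous in $O$. Let $O'\Subset O$ be open, $0<\lambda'<\lambda$, and $\delta>0$. There is a constant $C$, depending only on $n,\mu,A,O,O',\lambda,\lambda',\delta$, with the following property. Suppose that $0<\eps\le1$ and that some causal controller for $\cC(\eps,O)$ holds the rate $\lambda$ with bounded effort. Set
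\[
\gamma=C\,\eps^{-1-\delta}\exp\big(\delta\|a\|_{L^\infty(O)}^{1/2}\big).
\]
Then there are a static linear feedback $K$ and a weight $\rho>0$ with $\rho,\rho^{-1}\in L^\infty(\Omega)$ such that the following statements hold.
\begin{itemize}
\item[(i)] If $u_0$, $c$, and $d$ vanish and $f$ vanishes outside $O'$, then for every $T>0$,
\[
\|e^{\lambda't}\rho u\|_{L^2(\Omega\times(0,T))}\le\gamma\,\|e^{\lambda't}\rho f\|_{L^2(\Omega\times(0,T))}.
\]
\item[(ii)] The feedback $K$ makes \eqref{system} EISS with rate $\lambda'$ on $\cC\big(\frac1{2\gamma},O'\big)$.
\end{itemize}
\end{theorem}

For the last result, let $\Omega$ be a smooth bounded domain, $A=I$, $a$ constant, $O=\Omega$, and $u=U+d$ on $\partial\Omega$, with $\cU=L^2(\partial\Omega)$. Let $\eps^*(\Omega,a)$ be the supremum of those $\eps$ for which some causal controller holds the rate $0$. Let $\elin(\Omega,a)$ be the supremum of those $\eps$ for which some static linear feedback gives EISS with a positive rate. Denote by $r_\Omega$ the inradius of $\Omega$ and by $h_\Omega$ half the least width of a slab containing $\Omega$. Put
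\[
\kappa=\frac12-\frac{\ln2}{\pi}=0.279\ldots
\]

\begin{theorem}\label{T: sharp}
In this setting, the following statements hold as $a\to\infty$.
\begin{itemize}
\item[(i)] We have
\[
e^{-(\kappa h_\Omega+o(1))\sqrt a}\le\elin(\Omega,a)\le\eps^*(\Omega,a)\le e^{-(\kappa r_\Omega+o(1))\sqrt a}.
\]
If $\Omega$ is convex and centrally symmetric, both margins equal $e^{-(\kappa r_\Omega+o(1))\sqrt a}$.
\item[(ii)] If $\theta\overline\Omega\subset\Omega$ for all $\theta\in(0,1)$, then $a^{-1/2}\ln\elin$ and $a^{-1/2}\ln\eps^*$ have the same lower limit and the same upper limit.
\end{itemize}
\end{theorem}

\section{A Harnack Inequality for the Closed-Loop Envelope}\label{Sec: Harnack}
\subsection{Estimates for the split solutions}
In this section $A$ is only measurable. Fix a causal controller for $\cC(\eps,O)$, $0<\eps\le1$, that holds the rate $0$, and put
\[
\ell=1+\ln(1/\eps)+\|a\|_{L^\infty(O)}^{1/2},\qquad\underline a=\operatorname{ess\,inf}_Oa.
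\]
Let $\cT$ be the set of closed-loop solutions with $u_0\equiv1$, extended by $1$ to $t<0$. Each of them solves \eqref{local} in $O\times\R$ with $|q|\le\ell^2$, where $q=0$ for $t<0$. Their \emph{envelope} is
\[
w(x)=\sup_{u\in\cT}\ \sup_{t\ge0}|u(x,t)|\ge1,\qquad x\in O.
\]
By (P1), $w$ is locally bounded.

Let $u\in\cT$ correspond to $c$, let $t_0\ge0$, and let $h\in\cC(1,O)$. Denote by $u^h\in\cT$ the solution for the coefficient equal to $c$ for $t<t_0$ and to $\eps h(\cdot,t-t_0)$ for $t\ge t_0$, and by $U^h$ its control. By causality, $u^h=u$ for $t\le t_0$. Therefore $v(t)=(u^h-u^0)(t_0+t)$ and $V(t)=(U^h-U^0)(t_0+t)$ satisfy
\begin{equation}\label{split}
v_t=\cA v+\eps h\,u^h(\cdot,t_0+t)+\cB V,\qquad v(0)=0,\qquad|v|\le2w\ \text{ in }O\times(0,\infty).
\end{equation}

\begin{lemma}\label{L: spread}
There is $C_1=C_1(n,\mu)\ge1$ with the following property. Let $\overline{B_R(y)}\subset O$, $r\le\min\{R,1/\ell\}$, and
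\begin{equation}\label{peak}
\sup\nolimits_{B_r(y)}w\le e\,w(y).
\end{equation}
Then, for $x\in B_{R/2}(y)$ and $2r^2\le\tau\le1$,
\begin{equation}\label{spread}
\eps r^{n+2}e^{\underline a\tau-C_1|x-y|^2/\tau}w(y)\le C_1w(x)+C_1e^{2\ell^2\tau-R^2/(C_1\tau)}\sup\nolimits_{B_R(y)}w.
\end{equation}
\end{lemma}

\begin{theorem}\label{T: Harnack}
If $\overline{B_{R_0}(x_0)}\subset O$ and $R_0\le1$, then $\osc_{B_{R_0/2}(x_0)}\ln w\le C(n,\mu)\,\ell/R_0$.
\end{theorem}

Note that this bound depends neither on the controller nor on the size of the overshoot.

\begin{IEEEproof}[Proof of Lemma~\ref{L: spread}]
Choose $u\in\cT$ and $t_0$ with $|u(y,t_0)|\ge w(y)/2$. Let $Q=B_{\theta_0r}(y)\times(0,\theta_0^2r^2)$ and $h=\operatorname{sgn}u(y,t_0)\,1_Q$. Since $u^h(y,t_0)=u(y,t_0)$ and $|u^h|\le e\,w(y)$ in $B_r(y)\times\R$, (P1) gives $\theta_0=\theta_0(n,\mu)\le\frac12$ such that the source $g=\eps hu^h$ in \eqref{split} satisfies
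\[
\tfrac14\eps w(y)1_Q\le g\le e\,w(y)1_Q .
\]
Extend $A|_O$ by $I$ and $a|_O$ by $\underline a$. Let $v_1$ solve $\partial_tv_1=\dv(A\nabla v_1)+av_1+g$ in $\R^n$ with zero initial value. The fundamental solution of this equation lies between $e^{\underline at}Z$ and $e^{\ell^2t}Z$. Thus $0\le v_1\le e^{1+\ell^2t}w(y)$, and (P2) gives
\[
v_1(x,\tau)\ge C^{-1}\eps r^{n+2}e^{\underline a\tau-C|x-y|^2/\tau}w(y).
\]
Here we used $2r^2\le\tau\le1$ and $|\underline a|r^2\le1$.

Let $v_2=v-v_1$. In $B_R(y)\times(0,\tau)$, the function $e^{-\ell^2t}|v_2|$ is a subsolution of \eqref{local} with $q=0$. It vanishes at $t=0$ and is at most $5e^{\ell^2\tau}\sup_{B_R(y)}w$. By (P2), the solution $\int_{|z-y|>R}Z(t,\cdot,z)\dd z$ is at least $C^{-1}$ on $\partial B_R(y)$ and at most $Ce^{-R^2/(Ct)}$ in $B_{R/2}(y)$. The comparison principle yields
\[
|v_2(x,\tau)|\le Ce^{2\ell^2\tau-R^2/(C\tau)}\sup\nolimits_{B_R(y)}w.
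\]
Since $v_1\le2w+|v_2|$, \eqref{spread} follows.
\end{IEEEproof}

Points satisfying \eqref{peak} are found by the following selection. Suppose that $\osc_{B_{Yr}(y_0)}\ln w\le Y-1$. Starting from $y_0$, as long as \eqref{peak} fails, move by less than $r$ to a point where $\ln w$ is larger by more than $1$. This cannot be done $\lfloor Y\rfloor$ times. Hence \eqref{peak} holds at some $y\in B_{Yr}(y_0)$ with $w(y)\ge w(y_0)$.

\begin{IEEEproof}[Proof of Theorem~\ref{T: Harnack}]
Let $\overline{B_R(z)}\subset O$, $R\le1$, and $\Theta=\osc_{B_R(z)}\ln w$. We first show that for all $\theta>0$ below a threshold depending on $n$ and $\mu$,
\begin{equation}\label{decay}
\osc_{B_{\theta R}(z)}\ln w\le C_3\theta^2\Theta+C_\theta\big(\ell+\ln(1/R)\big),
\end{equation}
where $C_3=C_3(n,\mu)$. Let $\theta<1/12$ and, with $C_2\ge1$ to be chosen, put
\[
Y=\Theta+\ell+\ln\frac1{\theta R},\qquad r=\frac{\theta R}Y,\qquad\tau=\frac{R^2}{C_2Y}.
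\]
Then $\ell^2\tau\le\ell$ and $\ln(1/r)\le2Y$. Given $x,y_0\in B_{\theta R}(z)$, select $y\in B_{2\theta R}(z)$ as above and apply Lemma~\ref{L: spread} in $B_{R/2}(y)$. The last term of \eqref{spread} is at most
\[
C_1e^{2\ell+\Theta-C_2Y/(4C_1)}w(y)\le\tfrac12e^{-(2n+7)Y}w(y)
\]
if $C_2=C_2(n,\mu)$ is large. Require now $9C_1C_2\theta^2\le1$, which also ensures $2r^2\le\tau$. The left side of \eqref{spread} is at least
\[
\exp\big(-2\ell-(n+2)\ln(1/r)-9C_1C_2\theta^2Y\big)\,w(y)\ge e^{-(2n+7)Y}w(y).
\]
So the last term can be absorbed, and
\[
\ln\frac{w(y_0)}{w(x)}\le\ln(2C_1)+2\ell+(n+2)\ln\frac Y{\theta R}+9C_1C_2\theta^2Y.
\]
As $\ln Y\le\theta^2Y+C_\theta$, this proves \eqref{decay}.

For $x\in B_{R_0}(x_0)$ let $d_x=R_0-|x-x_0|$, and put
\[
\cM=\sup_x\,d_x\osc_{B_{d_x/2}(x)}\ln w .
\]
This number is finite. If $z\in B_{d_x/2}(x)$, then $d_z\ge d_x/2$, and hence $\osc_{B_{d_x/4}(z)}\ln w\le2\cM/d_x$. Any two points of $B_{d_x/2}(x)$ are joined by at most $5/\theta$ steps shorter than $\theta d_x/4$. Applying \eqref{decay} with $R=d_x/4$ to each step, we get $\cM\le10C_3\theta\cM+C'_\theta\ell$. For small $\theta$ this gives $\cM\le C\ell$. It remains to take $x=x_0$.
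\end{IEEEproof}

\subsection{Proof of the exponential bound (Theorem~\ref{T: barrier})}
\begin{IEEEproof}
A controller for $\eps>1$ is also one for $\eps=1$, so we may assume $\eps\le1$. The constants below depend on $n,\mu,R$. By Theorem~\ref{T: Harnack}, the oscillation of $\ln w$ on the concentric ball of radius $R/4$ is at most $C_4\ell-1$ for some $C_4\ge1$. With $r=R/(8C_4\ell)$, select a point $y$ satisfying \eqref{peak} within distance $R/8$ of the center. Apply Lemma~\ref{L: spread} in $B_{R/8}(y)$ with $x=y$ and $\tau=\tau_0/\ell$, where $\tau_0\le1$ is so small that $R^2/(64C_1\tau_0)\ge2+C_4$. For large $a$ we have $2r^2\le\tau$. We obtain $\eps r^{n+2}e^{\tau_0a/\ell}\le2C_1$, that is,
\[
\ln(1/\eps)\ge\tau_0a/\ell-(n+2)\ln\ell-C.
\]
Either $\ln(1/\eps)\ge\sqrt a$, or $\ell\le3\sqrt a$. In the second case the right side is at least $\tau_0\sqrt a/4$ for large $a$.
\end{IEEEproof}

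\section{ISS Properties under Linear Feedback}\label{Sec: ISS}
\subsection{Weighted observability and feedback design}
For $\cA_1=\cA+\text{const}$, $T>0$, and $E\in L^2(\Omega\times(0,T))$, let $G$ solve
\begin{equation}\label{adjoint}
-G_t=\cA_1G+E,\qquad G(T)=0,
\end{equation}
and extend $G$ and $E$ by zero to $t>T$. By (H1), $\cB^*G\in L^2(0,T;\cU)$. If $v_t=\cA_1v+g+\cB V$ in the mild sense, with initial value $v_0$ and square integrable $g$ and $V$, then Fubini's theorem gives
\begin{equation}\label{duality}
\int_0^T\langle E,v\rangle\dd t=\langle G(0),v_0\rangle+\int_0^T\big(\langle G,g\rangle+\langle\cB^*G,V\rangle_\cU\big)\dd t.
\end{equation}
We write $\|\cdot\|_2$ for $L^2$-norms that include integration over $t>0$.

\begin{proposition}\label{P: obs}
In the setting of Section~\ref{Sec: Harnack}, let $A$ be continuous in $O$. Let $O'\Subset O''\Subset O$ be open, $\nu,\delta>0$, and $\cA_1=\cA-\nu$. There are a Borel function $W$ on $O''$ with $w\le W\le\sup_{O''}w$ and a constant $C=C(n,\mu,A,O,O',O'',\nu,\delta)$ such that
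\begin{equation}\label{obs}
\|WG(0)\|_{L^2(O')}\le C\eps^{-1}e^{\delta\ell}\,\cN
\end{equation}
in each of the following cases.
\begin{itemize}
\item[(a)] The effort is bounded, $G$ solves \eqref{adjoint}, and $\cN^2=\|E/\rho\|_2^2+\eta^{-2}\|\cB^*G\|_2^2$. Here $\eta^{-1}$ is a bound for $\|u(t)\|+\|U(t)\|_\cU$ on $\cT$, while $\rho=1/W$ in $O''$ and $\rho=\eta$ elsewhere.
\item[(b)] $A=I$, $G\in C_c^\infty(O''\times[0,\infty))$, $E=-(\partial_t+\Delta+a-\nu)G$, and $\cN=\|WE\|_2$.
\end{itemize}
\end{proposition}

\begin{lemma}\label{L: LQ}
Let $\lambda',\nu,\eta>0$, $\cA_1=\cA+\lambda'+\nu$, $O'\subset\Omega$, and $\rho>0$ with $\rho^{\pm1}\in L^\infty(\Omega)$. Suppose that each $v_0\in L^2(\Omega)$ is the initial value of a solution of $v_t=\cA_1v+\cB V$ with finite cost $J=\|\rho v\|_2^2+\eta^2\|V\|_2^2$. Suppose also that $J\le\Gamma^2\|\rho v_0\|^2$ can be achieved when $v_0$ vanishes outside $O'$. Then some static linear feedback satisfies (i) and (ii) of Theorem~\ref{T: converse} with $\gamma=\Gamma/\sqrt{2\nu}$.
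\end{lemma}

\begin{IEEEproof}[Proof of Proposition~\ref{P: obs}]
\emph{Step 1: the weight.} Write $W(x,s)=\sup_{B_s(x)}w$. By Theorem~\ref{T: Harnack}, there are $R_1$ and $C_H$ such that $W(x,R_1)\le e^{C_H\ell}w(x)$ for $x\in O''$. Fix a non-integer $p\ge C_H/\delta$, and take $M$ from Lemma~\ref{L: three} with $F=\overline{O''}$. Let $\vartheta>0$ be a number depending only on $n,\mu,p,M$, to be fixed in Step~3. Take $\beta$ from Lemma~\ref{L: nodal}, and let $\varrho\le1/6$ be admissible in both lemmas. Put
\[
R=c_0e^{-\delta\ell},\qquad r_0=\varrho Re^{-\delta\ell},
\]
where $c_0$, independent of $\ell$, is so small that $R\le\min\{\varrho,R_1\}$ and $R^2(\ell^2+\nu)\le\varrho$. For $r\le r_0$ we have $W(x,R)\le e^{C_H\ell}w(x)\le(R/r)^pW(x,r)$. Applying Lemma~\ref{L: three} to each $u\in\cT$ and taking the supremum, we get
\begin{equation}\label{doubling}
W(x,s)\le M(s/r)^pW(x,r),\qquad x\in O'',\quad r\le r_0,\quad r\le s\le R.
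\end{equation}
Define
\[
r(x)=r_0\min\{1,\dist(x,\partial O'')\},\qquad W(x)=W(x,r(x)).
\]
The function $W$ is lower semicontinuous. If $|x'-x|<2r(x)$, then $x'\in O''$ and $\frac12\le r(x')/r(x)\le2$. By \eqref{doubling}, $W(x)$ and $W(x')$ are then comparable, with constant $6^pM$.

\emph{Step 2: testing $G$ with split solutions.} Fix $x\in O''$ and $\tau\ge0$. Let $r=r(x)$ and $Q(x,\tau)=B_r(x)\times(\tau,\tau+r^2)$. Choose $u\in\cT$ and $t_0\ge0$ with $\sup_{B_r(x)}|u(\cdot,t_0)|\ge W(x)/2$, and let
\[
\Sigma=\{(y,t)\in Q(x,\tau):|u(y,t_0)|\ge2\beta W(x)\},\qquad
h(y,t-\tau)=1_\Sigma(y,t)\operatorname{sgn}\big(u(y,t_0)G(y,t)\big).
\]
By \eqref{doubling}, Lemma~\ref{L: nodal} applies to $u^h/W(x)$, which agrees with $u/W(x)$ at time $t_0$. It gives $|Q(x,\tau)\setminus\Sigma|\le\vartheta r^{n+2}$ and
\[
h(y,t-\tau)\,u^h(y,t_0+t-\tau)\,G(y,t)\ge\beta W(x)|G(y,t)|\qquad\text{on }\Sigma.
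\]
Take $(v,V)$ from \eqref{split} and apply \eqref{duality} to the pair $e^{-\nu(t-\tau)}(v,V)(t-\tau)$, extended by zero to $t<\tau$. In case (a) we have $|v|\le2W$ in $O''$, $\eta\|v\|\le2$, and $\eta\|V\|_\cU\le2$. The Cauchy--Schwarz inequality thus gives
\begin{equation}\label{L1}
\eps\beta\,W(x)\|G\|_{L^1(\Sigma)}\le C\cN.
\end{equation}
In case (b) we use $G$ as a test function in $O$. By (H2) the control term is absent, and \eqref{L1} follows from $|v|\le2W$ alone.

\emph{Step 3: absorption.} Let
\[
\cM=\sup_{x\in O'',\,\tau\ge0}r(x)^{\frac{n+2}2}W(x)\|G\|_{L^2(Q(x,\tau))}<\infty.
\]
The doubled cylinder $Q^*$ in (P3) is covered by at most $C(n)$ cylinders $Q(x',\tau')$ with $|x'-x|<2r(x)$ and $\tau'\ge0$, up to a null set. By Step~1, the quantity $X$ in \eqref{energy} therefore satisfies
\begin{equation}\label{X}
r(x)^{\frac{n+2}2}W(x)X\le C_5(\cM+\cN),\qquad C_5=C_5(n,p,M).
\end{equation}
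Combining \eqref{goodset}, \eqref{L1}, and \eqref{X}, we obtain
\[
\cM\le C(n,\mu)\,C_5\vartheta^{\frac1{n+2}}(\cM+\cN)+C\eps^{-1}\cN.
\]
Fix $\vartheta$ so that the first coefficient is at most $\frac12$. Then $\cM\le C\eps^{-1}\cN$. By \eqref{energy} and \eqref{X} with $\tau=0$,
\[
\|WG(0)\|_{L^2(B_{r(x)}(x))}\le Cr(x)^{-\frac{n+4}2}\eps^{-1}\cN.
\]
On $O'$ the radius $r(x)$ is comparable to $r_0$, and $Cr_0^{-n}$ of these balls cover $O'$. Hence $\|WG(0)\|_{L^2(O')}\le Cr_0^{-n-2}\eps^{-1}\cN$. This is \eqref{obs} with $(2n+4)\delta$ in place of $\delta$, and $\delta$ was arbitrary.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{L: LQ}]
We use the linear-quadratic theorem for analytic semigroups \cite[Thm.~2.2.1]{LT}. It states that, under (H1) and the finite cost condition, there is $K\in\mathcal L(L^2(\Omega),\cU)$ such that the minimizer of $J$ satisfies $V=Kv$ for every $v_0$. The optimal states form a strongly continuous semigroup $S(t)$, and the optimal cost is at most $C\|v_0\|^2$.

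If $v_0$ vanishes outside $O'$, optimality gives $\|\rho S(\cdot)v_0\|_2\le\Gamma\|\rho v_0\|$. Hence
\begin{equation}\label{transfer}
\Big\|\rho\int_0^\infty e^{-(\nu+i\omega)t}S(t)v_0\dd t\Big\|\le\frac\Gamma{\sqrt{2\nu}}\|\rho v_0\|,\qquad\omega\in\R,
\end{equation}
also for complex $v_0$. For $U=Ku$ and $d=0$, the function $y=e^{\lambda't}u$ satisfies
\[
y(t)=e^{-\nu t}S(t)u_0+\int_0^te^{-\nu(t-s)}S(t-s)\big(cy+e^{\lambda's}f\big)(s)\dd s.
\]
By \eqref{transfer} and Plancherel's theorem, the convolution has norm at most $\gamma$ in the weighted $L^2$-norm on sources supported in $O'$. This proves (i).

Multiplication by $c$ commutes with $\rho$. So if $c\in\cC(\frac1{2\gamma},O')$ and $f=d=0$, the term $cy$ can be absorbed on each finite time interval, which gives $\|y\|_2\le C\|u_0\|$. By \eqref{short}, $\|u(t)\|\le Ce^{-\lambda't}\|u_0\|$. The same estimate holds from any initial time, uniformly in $c$. Finally, split $d$ and $f$ into pieces supported in the intervals $(k,k+1)$. Estimate the response to each piece by \eqref{short} on its interval and by the decay estimate afterwards. Summing a geometric series gives \eqref{EISS}.
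\end{IEEEproof}

\subsection{Proof of the converse small-gain theorem (Theorem~\ref{T: converse})}
\begin{IEEEproof}
Let $\nu=(\lambda-\lambda')/2$ and fix $O''$ with $O'\Subset O''\Subset O$. Multiplying states and controls by $e^{\lambda t}$, we get a controller that holds the rate $0$ with bounded effort for the reaction coefficient $a+\lambda$. Case (a) of Proposition~\ref{P: obs} then applies with $\cA_1=\cA+\lambda-\nu=\cA+\lambda'+\nu$. It gives
\[
\|G(0)/\rho\|_{L^2(O')}\le\Gamma\cN,\qquad\Gamma=C\eps^{-1-\delta}\exp\big(\delta\|a\|_{L^\infty(O)}^{1/2}\big).
\]
Let $v_0$ vanish outside $O'$, and fix $T$. The functional $(E/\rho,\cB^*G/\eta)\mapsto\langle G(0),v_0\rangle$ has norm at most $\Gamma\|\rho v_0\|$. By the Hahn--Banach and Riesz theorems, there is a pair $(v,V)$ on $(0,T)$, of cost at most $\Gamma^2\|\rho v_0\|^2$, such that
\[
\langle G(0),v_0\rangle=\int_0^T\big(\langle E,v\rangle-\langle\cB^*G,V\rangle_\cU\big)\dd t\qquad\text{for all }E.
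\]
Comparison with \eqref{duality} shows that $v$ is the solution with initial value $v_0$ and control $V$. A weak limit as $T\to\infty$ gives such a pair on $(0,\infty)$. For arbitrary $v_0$, the given controller with $c=0$ provides the pair $e^{(\lambda-\nu)t}(u,U)$, which has finite cost. Lemma~\ref{L: LQ} completes the proof.
\end{IEEEproof}

\begin{remark}
If $a$ is a large constant, Theorem~\ref{T: barrier} gives $\sqrt a\le C\ln(1/\eps)$. The margin in Theorem~\ref{T: converse} is then $C_\delta^{-1}\eps^{1+\delta}$ for every $\delta>0$.
\end{remark}

\begin{remark}
Estimate \eqref{EISS} also holds for every solution of the semi-linear closed loop in which $cu$ is replaced by a term $N(x,t,u)$ with $|N|\le\frac1{2\gamma}1_{O'}|u|$. It suffices to take $c=N/u$ along the solution.
\end{remark}

\section{The Robustness Margin under Dirichlet Boundary Control}\label{Sec: Margin}
\subsection{The constant $\kappa$}
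The mode $e^{zx}$ of $u_t=u_{xx}+u$ grows in time exactly when $z=\sigma+i\xi$ lies in
\[
D=\{z:\re(1+z^2)>0\}=\{\xi^2<1+\sigma^2\}.
\]
The harmonic function $\re(1+z^2)^{3/4}$ is positive and grows superlinearly in $D$. Hence the maximum principle holds, in any open subset of $D$, for subharmonic functions of at most linear growth.

Define $b(\omega)\ge0$ by $4b^2(1+b^2)=\omega^2$. For an even convex Lipschitz function $\Phi$ on $\R$, set
\[
F_\Phi(s)=\frac1\pi\int_\R\frac{s\,\Phi(b(\omega))}{s^2+\omega^2}\dd\omega\quad(\re s>0),\qquad H_\Phi(z)=\re F_\Phi(1+z^2),\qquad P\Phi=H_\Phi|_\R.
\]
By Poisson's formula, $H_\Phi$ is the harmonic function of linear growth in $D$, continuous on $\overline D$, that equals $\Phi(\sigma)$ on $\partial D$.

\begin{lemma}\label{L: kappa}
\begin{itemize}
\item[(i)] $P\Phi$ is even and convex, and $H_\Phi(\sigma+i\xi)\le P\Phi(\sigma)$ in $\overline D$.
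\item[(ii)] There are even convex functions $\Phi_N$, $N\ge1$, each within bounded distance of $|\sigma|$, such that $g_N=P\Phi_N-\Phi_N$ satisfies $0\le g_N\le g_N(0)$ and $g_N\to\kappa$ locally uniformly.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(i) Since $\Phi(\re z)$ is subharmonic, $H_\Phi(z)\ge\Phi(\re z)$ in $D$. We use reflections as in \cite{Serrin}. For $\xi_0>0$, the function $H_\Phi(\sigma+i\xi)-H_\Phi(\sigma+i(2\xi_0-\xi))$ is harmonic in $D\cap\{\xi>\xi_0\}$ and nonpositive on the boundary, hence nonpositive. So $H_\Phi$ is nonincreasing in $|\xi|$. On the real axis, $\partial_\sigma^2H_\Phi=-\partial_\xi^2H_\Phi\ge0$.

(ii) Let $\Phi_0=\sqrt{1+\sigma^2}$. As $\Phi_0(b(\omega))=\re\sqrt{1+i\omega}$, we have $P\Phi_0=\sqrt{2+\sigma^2}$. Put $g=P\Phi_0-\Phi_0\in(0,1)$ and
\[
\Phi_N=\frac1N\sum_{k<N}P^k\Phi_0,\qquad\text{so that}\qquad g_N=\frac1N\sum_{k<N}P^kg.
\]
By induction, each $P^k\Phi_0$ is even, convex, and within bounded distance of $|\sigma|$, and so is $1$-Lipschitz.

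Let $X$ and $Y$ be independent standard Cauchy variables. In the variable $s=1+\sigma^2$, $P$ is the transition operator of the random map
\[
s\mapsto1+b(sY)^2=\tfrac12\big(1+\sqrt{1+s^2Y^2}\big).
\]
This map is nondecreasing and $g=\sqrt{s+1}-\sqrt s$ is decreasing. Therefore $P^kg\le P^kg(0)$.

We claim that the law of $1+X^2$ is invariant, that is, $(1+X^2)^2Y^2$ and $4X^2(1+X^2)$ have the same law. It suffices to compare their Stieltjes transforms on an interval. For $0<t<1$, choose $p,q>0$ with $p^2+q^2=1$ and $2pq=t$, and let $m=p+q=\sqrt{1+t}$. Using $\E(p^2+X^2)^{-1}=1/(p(1+p))$, valid for all $p>0$, and $2(1+p)(1+q)=(1+m)^2$, we find
\begin{align*}
\E\frac t{t^2+(1+X^2)^2Y^2}&=\E\frac1{m^2+X^2}=\frac1{m(1+m)},\\
\E\frac t{t^2+4X^2(1+X^2)}&=\E\frac{t}{4(X^2+p^2)(X^2+q^2)}=\frac{t(1+m)}{4mpq(1+p)(1+q)}=\frac1{m(1+m)}.
\end{align*}
This proves the claim.

We conclude by coupling two orbits with the same variables $Y$ (cf.\ \cite{DF}). The random map has Lipschitz constant $|Y|/2$, and $\theta_1:=\E(|Y|/2)^{1/3}=2^{2/3}/\sqrt3<1$. As a function of $s\ge1$, $g$ satisfies $|g(s)-g(s')|\le|s-s'|^{1/3}$. Returning to the variable $\sigma$, we get
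\[
|P^kg(\sigma)-\E g(X)|\le\theta_1^k\,\E|\sigma^2-X^2|^{1/3}\to0
\]
locally uniformly. Finally,
\[
\E g(X)=\frac2\pi\Big[\operatorname{arsinh}\frac\sigma{\sqrt2}+\arctan\frac\sigma{\sqrt{2+\sigma^2}}-\operatorname{arsinh}\sigma\Big]_0^\infty=\frac12-\frac{\ln2}\pi .
\]
\end{IEEEproof}

\subsection{Proof of the asymptotic formula (Theorem~\ref{T: sharp})}
The following lemma produces boundary feedbacks from interior estimates.

\begin{lemma}\label{L: restrict}
Let $\Omega_1$ be a smooth bounded domain, $\Omega_2\Supset\Omega_1$ an open set, and $W>0$ with $W^{\pm1}\in L^\infty(\Omega_2)$. Suppose that
\[
\|WG(0)\|_{L^2(\Omega_1)}\le\Gamma\|W(\partial_t+\Delta+a+2)G\|_2,\qquad\forall G\in C_c^\infty(\Omega_2\times[0,\infty)).
\]
Then $\elin(\Omega_1,a)\ge1/(2\Gamma)$.
\end{lemma}

\begin{IEEEproof}
Extend $v_0\in L^2(\Omega_1)$ by zero. The Hahn--Banach theorem gives a distributional solution of $v_t=(\Delta+a+2)v$ in $\Omega_2\times(0,\infty)$ with initial value $v_0$ and $\|v/W\|_2\le\Gamma\|v_0/W\|$. By hypoellipticity, $v$ differs from the whole-space solution by a function that is smooth in $\Omega_2\times[0,\infty)$. Caccioppoli's inequality then bounds $v$ in $L^2(0,\infty;H^1(\Omega_1))$, so its trace $V$ on $\partial\Omega_1$ satisfies $\|V\|_2\le C\|v_0/W\|$. For $\rho=1/W$ and small $\eta$, the cost of $(v|_{\Omega_1},V)$ is at most $2\Gamma^2\|\rho v_0\|^2$. Apply Lemma~\ref{L: LQ} in $\Omega_1$ with $O'=\Omega_1$ and $\lambda'=\nu=1$.
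\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in (i)]
Let $h_\Omega<h_1<h_2$, and choose coordinates in which $\Omega\Subset\Omega_2=\{|x_1|<h_1\}$. Fix $N$ and put
\[
\Phi=h_2\Phi_N,\qquad k=h_2g_N(0),\qquad\phi(x_1)=\max_\sigma\big(\sigma x_1-\Phi(\sigma)\big).
\]
For $|x_1|\le h_1$, the maximum is attained in a fixed interval $[-R,R]$. Let $\Lambda=\sqrt{a+3}\ge1$ and $W=e^{\Lambda\phi}$. For $G\in C_c^\infty(\Omega_2\times[0,\infty))$ put $E=-(\partial_t+\Delta+a+2)G$ and $\cN=\|WE\|_2$. Note that $\|e^{\Lambda\sigma x_1}E\|_2\le e^{\Lambda\Phi(\sigma)}\cN$ for all $\sigma\in\R$.

Let $\widehat G(z,t)=\int e^{\Lambda zx_1}G\dd x_1$, an entire function of $z$ with values in $L^2(\R^{n-1})$, and define $\widehat E$ likewise. If $\Delta'$ is the Laplacian in the remaining variables, then
\[
\widehat G(z,0)=\int_0^\infty e^{(\Lambda^2(1+z^2)-1)t}e^{t\Delta'}\widehat E(z,t)\dd t.
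\]
For $z\notin D$ this gives $\|\widehat G(z,0)\|\le\|\widehat E(z,\cdot)\|_2\le Ce^{\Lambda\Phi(\sigma)}\cN$. The function $\ln\|\widehat G(z,0)\|$ is subharmonic and grows at most linearly. By the maximum principle and Lemma~\ref{L: kappa},
\[
\|\widehat G(z,0)\|\le Ce^{\Lambda H_\Phi(z)}\cN\le Ce^{\Lambda(\Phi(\sigma)+k)}\cN,\qquad z\in D.
\]
For $|\sigma|\le R+1$, the line $\re z=\sigma$ meets $D$ in a segment of bounded length. We use the last bound on this segment and $\|\widehat G(z,0)\|\le\|\widehat E(z,\cdot)\|_2$ on the rest of the line. Plancherel's theorem yields
\[
\|e^{\Lambda(\sigma x_1-\Phi(\sigma))}G(0)\|^2\le C\Lambda e^{2\Lambda k}\cN^2.
\]
Since $\Phi$ is Lipschitz, $\int_{-R-1}^{R+1}e^{2\Lambda(\sigma x_1-\Phi(\sigma))}\dd\sigma\ge W^2/(C\Lambda)$. Integrating in $\sigma$, we get $\|WG(0)\|\le C\Lambda e^{\Lambda k}\cN$, with $C$ independent of $a$. By Lemma~\ref{L: restrict}, $\elin\ge e^{-\Lambda k}/(2C\Lambda)$. The number $k$ can be taken arbitrarily close to $\kappa h_\Omega$.
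\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in (i)]
Clearly $\elin\le\eps^*$. Place the origin at the center of a largest inscribed ball, and fix $0<r_1<r_2<r_3<r_4<r_\Omega$ and $0<k<\kappa r_1$. Suppose that, for arbitrarily large $a$, some causal controller holds the rate $0$ for $\eps=e^{-k\sqrt a}$. We derive a contradiction from case (b) of Proposition~\ref{P: obs}, with $O'=B_{r_3}$, $O''=B_{r_4}$, and $\nu=1$. Let $\Lambda=\sqrt{a-2}$. Then $\ell\le C\Lambda$, and Theorem~\ref{T: Harnack} gives
\begin{equation}\label{oscW}
\osc_{O''}\ln W\le C_*\Lambda,
\end{equation}
where $C_*$ is independent of $a$ and $\delta$.

\emph{Step 1: the phase.} Choose $\theta>0$ with $(r_2-r_1)^2/(4\theta)\ge C_*+1+\kappa r_1$. By Lemma~\ref{L: kappa}, there is $N$ such that
\begin{equation}\label{gap}
r_1g_N(t)+\theta(1+t^2)>\kappa r_1,\qquad\forall t\in\R.
\end{equation}
For $\zeta=\sigma+i\xi\in\mathbb C^n$ put $s=1+\zeta\cdot\zeta$, and define
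\[
F(s)=r_1F_{\Phi_N}(s)+\theta(s-1),\qquad\Psi(\sigma)=F(1+|\sigma|^2)=r_1P\Phi_N(|\sigma|)+\theta|\sigma|^2.
\]
The function $\Psi$ is smooth and uniformly convex. Let $\Psi^*$ be its Legendre transform, and let $\sigma(x)=\nabla\Psi^*(x)$. We have $\Psi^*(0)=-\Psi(0)$. Since $P\Phi_N$ is $1$-Lipschitz,
\begin{equation}\label{tail}
\Psi^*(x)\ge\Psi^*(0)+C_*+1+\kappa r_1\qquad\text{for }|x|\ge r_2.
\end{equation}
If $z^2=\zeta\cdot\zeta$, then $2(\re z)^2=|\zeta\cdot\zeta|+|\sigma|^2-|\xi|^2\le2|\sigma|^2$. Part (i) of Lemma~\ref{L: kappa} therefore gives
\begin{equation}\label{max}
\re F(s)\le\Psi(\sigma)-\theta|\xi|^2\qquad\text{if }\re s>0.
\end{equation}
On $\re s=0$, the boundary value of $\re F$ is at most $r_1\Phi_N(|\sigma|)-\theta$, which is less than $\Psi(\sigma)-\kappa r_1$ by \eqref{gap}. By compactness, there is $s_0\in(0,\frac14)$ such that
\begin{equation}\label{edge}
\re F(s)\le\Psi(\sigma)-\kappa r_1\qquad\text{if }0<\re s\le2s_0\text{ and }\sigma\in\sigma(\overline{B_{r_3}}).
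\end{equation}

\emph{Step 2: the test function.} Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,s_0]$ and $\chi=1$ on $[2s_0,\infty)$. Set
\[
I(\sigma,x,t)=\int_{\R^n}\chi(\re s)\exp\big(\Lambda F(s)-\Lambda\zeta\cdot x-\Lambda^2st\big)\dd\xi.
\]
The integrand has compact support in $\xi$. The function $I$ is real and smooth, and $(\partial_t+\Delta_x+\Lambda^2)I=0$ for fixed $\sigma$. The exponential is holomorphic in $\zeta$. Hence $\partial_{\sigma_j}I$ is given by the same integral with $\chi(\re s)$ replaced by $(\partial_{\sigma_j}+i\partial_{\xi_j})\chi(\re s)$, and \eqref{edge} holds on the support of this factor.

Take $\psi\in C_c^\infty(B_{r_3})$ with $\psi=1$ on $B_{r_2}$, and let
\[
G(x,t)=\psi(x)e^{-t}I(\sigma(x),x,t),\qquad E=-(\partial_t+\Delta+a-1)G.
\]
Every term of $E$ contains a derivative of $\psi$ or a $\sigma$-derivative of $I$. By \eqref{max} and \eqref{edge},
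\begin{equation}\label{Ebound}
|E(x,t)|\le C\Lambda^2e^{-t}e^{-\Lambda\Psi^*(x)}\big(e^{-\kappa r_1\Lambda}+1_{\{|x|\ge r_2\}}\big).
\end{equation}
Here the factors $\Lambda^2t$ produced by differentiation are absorbed by $e^{-\Lambda^2s_0t}$.

For $t=0$ and $\sigma=\sigma(x)$, the phase $F(s)-\zeta\cdot x$ has a critical point at $\xi=0$, with value $-\Psi^*(x)$ and Hessian $-\nabla^2\Psi(\sigma)$. In view of \eqref{max}, Laplace's method gives, uniformly in $B_{r_2}$,
\begin{equation}\label{Laplace}
G(x,0)=(1+o(1))\,(2\pi/\Lambda)^{n/2}\big(\det\nabla^2\Psi(\sigma(x))\big)^{-1/2}e^{-\Lambda\Psi^*(x)}.
\end{equation}

\emph{Step 3: conclusion.} Let $\cM=\|We^{-\Lambda\Psi^*}\|_{L^2(B_{r_2})}$. We have $\Psi^*\le\Psi^*(0)+1$ in a fixed ball around the origin. Thus \eqref{oscW}, \eqref{tail}, and \eqref{Ebound} give $\|WE\|_2\le C\Lambda^2e^{-\kappa r_1\Lambda}\cM$. By \eqref{Laplace}, $\|WG(0)\|_{L^2(O')}\ge C^{-1}\Lambda^{-n/2}\cM$. Inequality \eqref{obs} applies to $G$, as one sees by cutting it off at large times. It yields
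\[
1\le C_\delta\Lambda^{2+n/2}\exp\big(k\sqrt a+\delta\ell-\kappa r_1\Lambda\big),
\]
which is false for small $\delta$ and large $a$. As $k$ can be taken arbitrarily close to $\kappa r_\Omega$, the upper bound follows.

Finally, let $\Omega$ be convex and centrally symmetric. The largest ball about its center touches $\partial\Omega$ at two antipodal points, where the supporting hyperplanes are parallel. Hence $h_\Omega=r_\Omega$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (ii)]
Fix $\theta\in(0,1)$ and $\delta>0$. For large $a$, apply case (b) of Proposition~\ref{P: obs} with $\eps=\eps^*(\Omega,a)/2$, $O'=\theta\Omega$, and $\nu=1$. It gives the hypothesis of Lemma~\ref{L: restrict} for $\Omega_1=\theta\Omega$ and the reaction coefficient $a-3$. By scaling,
\[
\elin\big(\Omega,\theta^2(a-3)\big)=\theta^2\elin(\theta\Omega,a-3)\ge C^{-1}\eps^*(\Omega,a)^{1+\delta}e^{-\delta\sqrt a}.
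\]
Take logarithms, divide by $\sqrt a$, and pass to lower and upper limits, which are finite by (i). Then let $\delta\to0$ and $\theta\to1$. The opposite inequalities follow from $\elin\le\eps^*$.
\end{IEEEproof}

\section{Concluding Remarks}\label{Sec: Conclusion}
This paper used De~Giorgi--Nash estimates to prove necessary conditions for robust stabilization. The envelope of the closed-loop solutions of any uniformly stabilizing causal controller obeys a Harnack inequality. Under the assumptions of Theorem~\ref{T: converse}, it supplies a weight in which a linear feedback has almost the gain that the small-gain theorem requires. Thus the exponentially small margins met in the boundary control of strongly unstable equations cannot be removed by nonlinear or adaptive designs.

The feedbacks obtained here use the full state, and the constant in \eqref{EISS} has not been estimated. We do not know whether the loss $\eps^\delta$ can be made logarithmic, or whether Theorem~\ref{T: converse} holds for merely measurable $A$. The exact exponent for domains with $r_\Omega<h_\Omega$, and for control on a part of the boundary, is also left open.

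\end{document}
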